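\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\hub}{\mathrm{hub}}

\title{Agent Heterogeneity and the Parameterized\\ Approximability of Bus Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multi Bus Stop Problem, a route with $k$ stops is planned for agents who each have an origin, a destination, and their own walking costs. Deltl et al.\ showed that exact optimization is intractable for the parameter~$k$ in most settings, and they asked about agent models between identical and arbitrary walking costs. We address this question for approximation algorithms and for all agent models at once. To each model we assign a number $\kappa\in[1,\infty]$, its heterogeneity. For every fixed model with finite~$\kappa$ and every fixed $\eps>0$, we give a randomized algorithm with running time $k^{\Oh(k)}$ times a polynomial. Its ratio is $1+\eps$ on trees, $\kappa+\eps$ on graphs excluding a fixed minor, and $1+2\kappa+\eps$ on general graphs. This holds for travel time and for energy, with or without direct walking, and for arbitrary bus weights. Under randomized Gap-ETH and a constructibility condition on the model, the bounds $\kappa$ and $1+2\kappa$ are optimal, and for $\kappa=\infty$ no constant ratio is achievable in FPT time even on planar graphs. In particular, under this hypothesis the threshold on general graphs is exactly~$3$ for any fixed number of agent types.
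\end{abstract}

\section{Introduction}

Suppose that a transit agency may open one new bus line with $k$ stops. It knows where its customers, the \emph{agents}, start and where they want to go. It also knows that they judge the way to a stop differently. Some are simply slower than others. Some avoid slopes, and some cycle and benefit from bicycle lanes. Each such detail makes the plan more realistic, and each may make a good plan harder to compute. The agency would like to know which details it can afford to model. Formally, it faces the following problem.

\medskip
\noindent\textsc{Multi Bus Stop Problem (MBSP)}\\
\textbf{Input:} A connected undirected graph $G=(V,E)$, bus weights $w_b:E\to\Rp$, a number $k$, and a set $A$ of agents, where agent $a$ has terminals $s_a,t_a\in V$ and weights $w_a:E\to\Rp$.\\
\textbf{Task:} Find a sequence $B$ of $k$ stops for which the objective value $f(B)$ is minimum.
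\medskip

The problem goes back to Reza et al.~\cite{RAC17} and to Proissl and Koch~\cite{PK24}. We use the version of Deltl et al.~\cite{DKRSS26}, in which the agents choose their stops once the route is known. It has four objectives. The objective $f_{\text{energy}}$ adds the weight of the route to the agents' walking costs, and $f_{\text{time}}$ sums their door-to-door travel times. In $g_{\text{energy}}$ and $g_{\text{time}}$, an agent may also walk the whole way.

Deltl et al.\ showed that all four objectives are W[1]-hard or W[2]-hard for~$k$ even with \emph{consistent} agents, who share one weight function. For three of the objectives this holds on stars. Their nontrivial algorithms are confined to trees, and they proposed studying models between consistent and arbitrary weights, such as a bounded number of weight functions. Since identical agents already make exact optimization hard, the influence of the agent model on realistic networks has to be measured differently. We measure it by the best approximation ratio achievable in FPT time.

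\subsection{Our Results}

An \emph{agent model} $\M$ consists of a set $\Theta$ of \emph{profiles}, a set $\mathcal C$ of \emph{road categories}, and a function $W:\Theta\times\mathcal C\to\Rp$ that is not identically zero. Both sets may be infinite. An instance \emph{follows} $\M$ if each agent $a$ has a profile $\theta_a$ and a \emph{pace} $\lambda_a>0$, each edge $e$ has a category $\chi_e$ and a length $\ell_e\ge0$, and
\[
w_a(e)=\lambda_a\cdot\ell_e\cdot W(\theta_a,\chi_e).
\]
The model does not restrict the bus weights. A \emph{road} is a path whose edges have categories and lengths. A \emph{$\gamma$-conflict of size $m$} consists of $m$ agents of the model, with weight functions $w_1,\dots,w_m$, and $m$ roads $R_1,\dots,R_m$ such that
\[
w_i(R_i)\le 1\quad\text{for all }i,\qquad w_j(R_i)\ge\gamma\quad\text{for all }j\ne i.
\]
Thus each agent has a road that is cheap for this agent alone. The \emph{heterogeneity} of $\M$ is
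\[
\kappa(\M):=\sup\{\gamma \mid \M\text{ has $\gamma$-conflicts of every size}\}.
\]
Copies of one agent and of one edge of weight~$1$ form $1$-conflicts, so $\kappa(\M)\ge1$. Reductions must be able to write conflicts down. We call $\M$ \emph{explicit} if, for each rational $\gamma$ with $1<\gamma<\kappa(\M)$, rational edge weights of a $\gamma$-conflict of size $m$ can be computed in time polynomial in~$m$. Throughout, $N$ denotes the input size.

\begin{theorem}\label{thm:main}
Fix an agent model $\M$ with heterogeneity $\kappa$ and one of the four objectives. Consider MBSP on the instances that follow~$\M$.
\begin{enumerate}
\item[(a)] If $\kappa<\infty$, then for all fixed $\eps>0$ and $h$ there is a randomized algorithm with running time $k^{\Oh(k)}N^{\Oh(1)}$ and approximation ratio $1+\eps$ on trees, $\kappa+\eps$ on $K_h$-minor-free graphs, and $1+2\kappa+\eps$ on general graphs.
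\item[(b)] If $\M$ is explicit and randomized Gap-ETH holds, then no randomized FPT algorithm for the parameter $k$ has a constant ratio smaller than $1+2\kappa$ on general graphs, or smaller than $\kappa$ on planar graphs of treewidth at most~$2$.
\end{enumerate}
\end{theorem}

The algorithm reads only the edge weights. It is not told the profiles or categories. To illustrate the theorem, fix a rational $D>1$ and consider the following models with $\Theta=\mathcal C=\NN$.
\begin{itemize}
\item \textbf{Tolerance:} $W(\theta,\chi)$ is $D$ if $\chi>\theta$ and $1$ otherwise. Each agent has a personal limit, for example on slope or traffic.
\item \textbf{Aversion:} $W(\theta,\chi)$ is $D$ if $\chi=\theta$ and $1$ otherwise. Each agent dislikes one category.
\item \textbf{Preference:} $W(\theta,\chi)$ is $1$ if $\chi=\theta$ and $D$ otherwise. Each agent likes one category.
\end{itemize}

\begin{table}[t]
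\centering
\begin{tabular}{lcccc}
\toprule
Agent model & $\kappa$ & Trees & Planar & General\\
\midrule
Consistent, or finitely many profiles & $1$ & $1$ & $1$ & $3$\\
Tolerance & $1$ & $1$ & $1$ & $3$\\
Aversion & $1$ & $1$ & $1$ & $3$\\
Preference, or all profiles $\NN\to[1,D]$ & $D$ & $1$ & $D$ & $1+2D$\\
Two categories with all positive profiles & $\infty$ & open & $\infty$ & $\infty$\\
Arbitrary weights & $\infty$ & open & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{The infimum of the constant ratios achievable in randomized FPT time, assuming randomized Gap-ETH. Bus weights are arbitrary, and each entry applies to all four objectives.}
\label{tab:overview}
\end{table}

Table~\ref{tab:overview} lists the resulting thresholds. With boundedly many agent types and individual paces, all four objectives have a parameterized approximation scheme on planar networks. The number of types is not the decisive quantity, however. Infinitely many aversions leave the threshold unchanged, whereas infinitely many preferences raise it. On general graphs the lower bound of~$3$ holds even for unit agent weights.

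The two formulas have a simple explanation. Our algorithm places each stop close to a few representative agents. Any other agent can reach it by walking to the optimal stop and then along two roads that are cheap for a representative. If large conflicts are absent, this costs most agents at most about $1+2\kappa$ times as much as before. In a minor-free graph, the relevant walks to a stop pass near a bounded number of hubs. An agent can switch to a representative's road at a hub, which gives the factor~$\kappa$.

\subsection{Further Related Work}

With $w_b=0$ and $s_a=t_a$, minimizing $f_{\text{energy}}$ is a $k$-median problem with one metric per client. For a single metric and specified candidate facilities, Cohen-Addad et al.~\cite{CGKLL19} showed that the FPT threshold is $1+2/e$ under Gap-ETH. From them we take the idea of guessing clients and radii in a small sample. Abbasi et al.~\cite{ABB23} gave parameterized approximation schemes for clustering in metrics of bounded scatter dimension. Bourneuf and Pilipczuk~\cite{BP25} showed that minor-free graphs yield such metrics, and we use their decomposition theorem.

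The closest algorithmic work is by Chakrabarty, Conroy, and Sarkar~\cite{CCS25}, who study clustering with $T$ metrics. For the parameter $k+T$, they obtain ratio $3+\eps$ in general and an approximation scheme for bounded scatter dimension. They also rule out every finite ratio for the parameter $k$ alone, and in polynomial time for $T\ge3$, under standard assumptions. Their problem has no route and no origin--destination pairs. Theorem~\ref{thm:main} handles both, places no bound on the number of metrics, and locates the threshold for the models between their positive and negative cases.

The objective $g_{\text{time}}$ is closely related to the hub line location problem, which Martins de S\'a et al.~\cite{MCC15} solve by Benders decomposition. Fairness and efficiency in other transit models are studied by Aziz et al.~\cite{AGGV26} and Bullinger et al.~\cite{BEK26}.

Several of our tools are standard. We use sensitivity sampling~\cite{LS10}, the peeling argument of Varadarajan and Xiao~\cite{VX12}, and double sampling as in the $\eps$-net theorem~\cite{HW87}. Our reduction combines the coverage gadget of Guha and Khuller~\cite{GK99} with a recursive composition in the spirit of Halperin and Krauthgamer~\cite{HK03}.

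\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Input weights are rational numbers given in binary.

\subsubsection*{Routes and Objective Functions}

Let $d_a$ and $d_b$ be the shortest-path distances under $w_a$ and $w_b$. A \emph{route} is a sequence $B=(B[1],\dots,B[k])$ of vertices, possibly with repetitions. Its $i$th \emph{leg} has weight $d_b(B[i],B[i+1])$. We write $\pi_B(i,j)=\pi_B(j,i)$ for the total weight of the legs between positions $i$ and~$j$. All four objectives have the form
\begin{align*}
f(B)&=(1-\beta)\,\pi_B(1,k)+\sum_{a\in A}c_a(B),\\
c_a(B)&=\min\Bigl\{\omega_a,\ \min_{i,j\in[k]}\bigl(d_a(s_a,B[i])+\beta\,\pi_B(i,j)+d_a(B[j],t_a)\bigr)\Bigr\}.
\end{align*}
Here $\beta=0$ for energy and $\beta=1$ for time. Moreover, $\omega_a=d_a(s_a,t_a)$ if direct walking is allowed, and $\omega_a=\infty$ otherwise. Agent $a$ \emph{uses} $(i,j)$ if this pair attains $c_a(B)$. The optimal value is denoted by $\OPT$. Agents with $w_a\equiv0$ always have cost~$0$, so we discard them.

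\subsubsection*{Agent Models}

We first verify the column $\kappa$ of Table~\ref{tab:overview}.

\begin{proposition}
The models in Table~\ref{tab:overview} are explicit and have the stated heterogeneity.
\end{proposition}

\begin{proof}
Consider a $\gamma$-conflict of size $m\ge2$ with $\gamma>1$. No two of its agents have proportional weights, so their profiles are distinct. This settles the first row.

For tolerance, $\theta_i<\theta_j$ implies $w_j/\lambda_j\le w_i/\lambda_i\le Dw_j/\lambda_j$. Evaluating this on $R_i$ and $R_j$ gives $\gamma\le\lambda_j/\lambda_i\le D/\gamma$. Hence $\gamma^m\le D$, and $m$ is bounded.

For aversion, let $i$ have the largest pace. The road $R_i$ has length at most $1/\lambda_i$, and each of its edges is disliked by at most one agent. Hence $(m-1)\gamma\le\sum_{j\ne i}w_j(R_i)\le (m-1)+(D-1)$, and $m$ is bounded.

If all values of $W$ lie in $[1,D]$ and $\lambda_j\le\lambda_i$, then $\gamma\le w_j(R_i)\le Dw_i(R_i)\le D$. In the preference model, edges of length~$1$ in distinct categories give $D$-conflicts of every size.

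For two categories, put $x=2\gamma$. Give agent $j$ the profile $(x^j,x^{-j})$ and pace~$1$. Let $R_i$ have length $x^{-i}/2$ in the first category and $x^i/2$ in the second. Then $w_j(R_i)=(x^{j-i}+x^{i-j})/2$, so this is a $\gamma$-conflict. It is also available with arbitrary weights.
\end{proof}

Our algorithms use the model through a single property of the instance. For $x\in\Rp^E$, let $w_a(x)=\sum_e x(e)w_a(e)$. For $\gamma>1$ and $m\ge2$, an instance is \emph{$(\gamma,m)$-tame} if there are no agents $a_1,\dots,a_m\in A$, numbers $r_1,\dots,r_m>0$, and vectors $x_1,\dots,x_m\in\Rp^E$ with
\begin{equation}\label{eq:conflict}
w_{a_i}(x_i)\le r_i\quad\text{for all }i,\qquad w_{a_j}(x_i)\ge\gamma r_j\quad\text{for all }j\ne i.
\end{equation}
In an instance that follows $\M$, a solution of~\eqref{eq:conflict} yields a $\gamma$-conflict of~$\M$. Indeed, divide the pace of $a_j$ by $r_j$, and let $R_i$ contain an edge of category $\chi_e$ and length $x_i(e)\ell_e$ for each $e\in E$. Consequently, for each $\gamma>\kappa(\M)$ there is an $m$ such that all instances following $\M$ are $(\gamma,m)$-tame.

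\subsubsection*{Parameterized Approximation}

An FPT algorithm runs in time $F(k)\cdot N^{\Oh(1)}$ for some function~$F$. A randomized algorithm has ratio $\rho$ if it returns a route of value at most $\rho\cdot\OPT$ with probability at least $2/3$. Randomized Gap-ETH asserts that, for some $\delta>0$, no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable $n$-variable 3-CNF formulas from those in which every assignment violates a $\delta$-fraction of the clauses. We use only the following consequence, a parameterized version of Feige's theorem~\cite{Fei98}.

\begin{theorem}[\cite{CGKLL19,Man20}]\label{thm:cover}
Assume randomized Gap-ETH and let $\eta>0$. Given a set $X$, a family $\mathcal S$ of subsets of $X$, and a parameter $p$, no randomized FPT algorithm distinguishes \emph{yes-instances}, in which $p$ sets cover $X$, from \emph{no-instances}, in which any $p$ sets cover at most $(1-1/e+\eta)|X|$ elements.
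\end{theorem}

\section{Hardness on General and Planar Graphs}

In a no-instance of Theorem~\ref{thm:cover}, a constant fraction of the elements may still be covered. For tight bounds, we need that almost no agent is served well, even by a route that is much longer than intended. We therefore arrange products of the sets in a tree along which the bus must drive.

Fix a rational $\alpha\in(0,1/3]$, and put $\eta=\alpha^2/12$ and $H=\lceil(2/\alpha)\ln(1/\alpha)\rceil$. Then $(1-\alpha)^H\le\alpha^2$, and $\alpha^2H\to0$ as $\alpha\to0$. Let $(X,\mathcal S,p)$ be an instance of Theorem~\ref{thm:cover} with $|X|\ge2$. We may assume that $X$ has a fractional cover of size at most~$p$, since otherwise linear programming shows that it is not a yes-instance.

Let $T$ be the tree whose nodes are the sequences of at most $H$ sets from $\mathcal S$. The root is the empty sequence, and the children of a node extend it by one set. The edge above a node of depth $t$ has weight $p^{-t}$. Put $\Omega=X^H$. A leaf $(S_1,\dots,S_H)$ \emph{covers} the elements of $S_1\times\dots\times S_H\subseteq\Omega$. A \emph{rooted subtree} is a subtree that contains the root. It covers what is covered by the leaves of $T$ that it contains.

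\begin{lemma}\label{lem:tree}
In a yes-instance, some rooted subtree with weight at most $H$ and at most $p^H$ leaves covers $\Omega$. In a no-instance, every rooted subtree of weight $w$ covers at most $\alpha^2(1+w)|\Omega|$ elements.
\end{lemma}

\begin{proof}
In a yes-instance, take all sequences of sets from the cover. Now consider a no-instance. For $\mathcal T\subseteq\mathcal S$, let $\cov(\mathcal T)$ be the fraction of $X$ covered by $\mathcal T$. We first show that
\begin{equation}\label{eq:cov}
\cov(\mathcal T)\le(1-\alpha)x+\alpha^2,\qquad\text{where }x=|\mathcal T|/p.
\end{equation}
If $x>1$, then a random subfamily of size $p$ covers at least $\cov(\mathcal T)/x$ in expectation. Hence $\cov(\mathcal T)\le(1-1/e+\eta)x\le 2x/3$. If $x\le1$, add to $\mathcal T$ another $p-|\mathcal T|$ sets, drawn independently from the normalized fractional cover. Each draw contains a given element with probability at least $1/p$. The expected uncovered fraction is thus at most $(1-\cov(\mathcal T))e^{x-1}$, and it is at least $1/e-\eta$. Therefore
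\[
\cov(\mathcal T)\le1-e^{-x}+3\eta\le x-x^2/3+\alpha^2/4\le(1-\alpha)x+\alpha^2 .
\]

Let $T'$ be a rooted subtree with $n_t$ nodes of depth~$t$. For $v\in T'$ of depth $t$, let $\Omega_v\subseteq X^{H-t}$ be the union of $S_{t+1}\times\dots\times S_H$ over all $(S_1,\dots,S_H)\in T'$ that extend~$v$. Put $q(v)=|\Omega_v|/|X|^{H-t}$, so $q(v)=1$ if $t=H$. For $t<H$ and $y\in X^{H-t-1}$, let $\mathcal T_y$ consist of the sets $S$ for which the child $vS$ lies in $T'$ and $y\in\Omega_{vS}$. Then $q(v)$ is the average of $\cov(\mathcal T_y)$ over all~$y$. By~\eqref{eq:cov},
\[
q(v)\le\alpha^2+\frac{1-\alpha}{p}\sum_{v'\text{ child of $v$ in }T'}q(v').
\]
Unrolling this inequality gives
\[
q(\text{root})\le\alpha^2\sum_{t<H}\frac{n_t}{p^t}+(1-\alpha)^H\frac{n_H}{p^H}\le\alpha^2(1+w).\qedhere
\]
\end{proof}

We now turn $T$ into a network. The time objectives do not charge for the whole route, so a route could serve different agents in different sections. We prevent this by using as many destinations as there are intended boarding stops.

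\begin{theorem}\label{thm:hard}
Assume randomized Gap-ETH. Let $\gamma\ge1$ be rational, and let $\M$ be a model for which rational $\gamma$-conflicts of size $m$ can be computed in time polynomial in~$m$. On instances following $\M$, none of the four objectives has a randomized FPT algorithm with a constant ratio smaller than $1+2\gamma$ on general graphs, or smaller than $\gamma$ on planar graphs of treewidth at most~$2$. The bound~$3$ on general graphs holds even if all agent weights equal~$1$.
\end{theorem}

\begin{proof}
Put $\rho=1+2\gamma$ in the general case and $\rho=\gamma$ in the planar case, so $\rho\le3\gamma$. Fix a rational $\eps>0$, and choose $\alpha$ such that $2\alpha^2(1+4\rho H/\eps)\le\eps$. Construct $T$ and $\Omega$ as above, and put $K=p^H$.

Compute a $\gamma$-conflict $(w_u,R_u)_{u\in\Omega}$. We may assume that $w_u(R_u)=1$, by appending to $R_u$ a suitably scaled copy of another road of the conflict. A \emph{long road} consists of three copies each of two fixed roads of the conflict. It has weight at least $3\gamma$ under every~$w_u$. The instance is built as follows.
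\begin{itemize}
\item Replace every edge of $T$ by a long road. Attach destinations $t_1,\dots,t_K$ to the root, each by its own long road.
\item For each $u\in\Omega$, add a source $s_u$. Join it to each leaf that covers $u$ by a copy of $R_u$, called a \emph{footpath}.
\item For all $u\in\Omega$ and $l\in[K]$, add an agent $(s_u,t_l,w_u)$. Thus $|A|=K|\Omega|$. Set $k=2K$.
\item Put $\Lambda=1$ for time and $\Lambda=|A|$ for energy, and let $\xi=\eps\Lambda/(2H)$. On the long road above a node of depth $t$, the topmost edge has bus weight $\xi p^{-t}$. Every footpath edge has bus weight $3\gamma\Lambda$. All other bus weights are~$0$.
\end{itemize}
In the planar case, we first halve the edges of the roads $R_u$ to avoid parallel edges, and we identify all sources. Deleting the single source leaves a tree. The graph therefore has treewidth at most~$2$ and is planar. Since $H$ is a constant, both constructions take polynomial time, and $k$ depends only on~$p$. For $\gamma=1$, each $R_u$ can be one edge of weight~$1$, so the general construction has unit agent weights.

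\emph{Claim:} A yes-instance gives $\OPT\le(1+\eps)|A|$, and a no-instance gives $\OPT\ge(1-\eps)\rho|A|$.

For a yes-instance, visit the leaves of the subtree from Lemma~\ref{lem:tree} in depth-first order, and then visit all destinations. Repeat the last stop if necessary. This route has weight at most $2\xi H=\eps\Lambda$, and every agent has walking cost at most~$1$. This proves the first bound.

For a no-instance, let $B$ be any route, and fix a shortest bus path for each leg. For the energy objectives we may assume that $\pi_B(1,k)<\rho|A|$. Call an agent \emph{cheap} if its cost is less than~$\rho$. Walking directly requires a whole long road, so a cheap agent $(s_u,t_l,w_u)$ uses some pair $(i,j)$. For all four objectives, $\pi_B(i,j)<\rho\Lambda$. Moreover, $B[j]$ lies on the long road of $t_l$ and is not the root. In particular, $j$ determines~$l$.

Fix such a position $j$. Consider the walk of the bus through all positions $i$ with $\pi_B(i,j)<\rho\Lambda$. On either side of $j$, it has weight less than $\rho\Lambda$, so it contains no footpath edge. Let $T_j$ consist of the root and those edges of $T$ whose topmost road edge lies on this walk. The walk stays in the tree formed by the long roads and passes through $B[j]$. Hence $T_j$ is a rooted subtree, and its weight is at most $2\rho\Lambda/\xi=4\rho H/\eps$.

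We show that $T_j$ covers $u$ whenever a cheap agent with weights $w_u$ uses a pair $(i,j)$. Its shortest path from $s_u$ to $B[i]$ contains no whole long road. So this path follows footpaths to a leaf $v$, and then it follows a proper, possibly empty, part of the long road above~$v$. Since the bus reaches $B[i]$ from above, $v$ lies in $T_j$. Suppose that $v$ does not cover~$u$. In the general case, the path then begins with a copy of $R_u$ and continues through another source $s_{u'}$ along two copies of $R_{u'}$. It costs at least $1+2\gamma$. In the planar case, it reaches $v$ along a copy of some $R_{u'}$ with $u'\ne u$, and costs at least~$\gamma$. In both cases the agent is not cheap, a contradiction.

By Lemma~\ref{lem:tree}, at most $\alpha^2(1+4\rho H/\eps)|\Omega|$ cheap agents leave the bus at position~$j$. There are $2K$ positions, so at most $\eps|A|$ agents are cheap. This proves the claim. As $\eps$ is arbitrary, the statement follows from Theorem~\ref{thm:cover}.
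\end{proof}

Taking $\gamma=1$ if $\kappa=1$, and letting $\gamma$ approach $\kappa$ otherwise, proves Theorem~\ref{thm:main}(b).

\section{The Structure of Tame Instances}

In this section and the next, the instance is $(\gamma,m)$-tame for a rational $\gamma>1$, and $\Gamma:=(m\gamma)^m$. We first show that, up to pace and a constant factor, there are only boundedly many kinds of agents.

\begin{lemma}\label{lem:classes}
In polynomial time, one can partition $A$ into fewer than $m$ \emph{classes}, and compute a \emph{base function} $\hat w$ for each class and a number $\phi_a>0$ for each agent, such that
$\phi_a\hat w\le w_a\le\Gamma\phi_a\hat w$
for every agent $a$ of the class.
\end{lemma}

\begin{proof}
Let $F(a,a')>0$ be the least number $F$ with $w_{a'}\le Fw_a$, or $\infty$ if there is none. Note that $F(a,a'')\le F(a,a')F(a',a'')$. Call $a$ and $a'$ \emph{close} if $F(a,a')F(a',a)\le\Gamma$. Greedily select a maximal set of agents of which no two are close. Assign each agent $a$ to a close selected agent $a'$, and set $\hat w=w_{a'}$ and $\phi_a=1/F(a,a')$. The stated inequalities hold.

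Suppose that $m$ agents $1,\dots,m$ were selected. In the complete digraph on $[m]$, give the arc $(i,j)$ the length $\log(F(i,j)/(m\gamma))$. Along any cycle through $(i,j)$, the product of the values of $F$ is at least $F(i,j)F(j,i)>(m\gamma)^m$. So no cycle is negative, and there is a feasible potential. That is, there are $r_1,\dots,r_m>0$ with $F(i,j)\ge m\gamma\,r_j/r_i$ for all $i\ne j$. For each such pair, choose an edge $e_{ij}$ with $w_j(e_{ij})>0$ and $w_j(e_{ij})/r_j\ge m\gamma\,w_i(e_{ij})/r_i$. Put
\[
x_i=\sum_{j\ne i}\frac{\gamma r_j}{w_j(e_{ij})}\,\mathbf 1_{e_{ij}} .
\]
Then $w_j(x_i)\ge\gamma r_j$ for $j\ne i$, and each summand contributes at most $r_i/m$ to $w_i(x_i)$. This is a solution of~\eqref{eq:conflict}, a contradiction.
\end{proof}

We write $\hat d$ for the distance under the base function of the class at hand. Lemma~\ref{lem:classes} loses the large factor~$\Gamma$. The next lemma reduces this loss to $\gamma+\eps$ on average, and it is the source of the tight ratios. Put $M:=m+\lceil m(\Gamma/\eps)^m\rceil$.

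\begin{lemma}\label{lem:witness}
Let $z\in V$ and let $Q$ be a finite set. Suppose that each $q\in Q$ comes with an agent, whose distance function we denote by $d_q$, a radius $r_q>0$, and a weight $\mu_q>0$. Then there is a set $I\subseteq Q$ with $|I|\le M$ such that every vertex $v$ with $d_q(z,v)\le r_q$ for all $q\in I$ fulfills
\[
\sum_{q\in Q}\mu_q\,d_q(z,v)\le(\gamma+\eps)\sum_{q\in Q}\mu_q r_q .
\]
\end{lemma}

\begin{proof}
Say that $v$ \emph{satisfies} $q$ if $d_q(z,v)\le r_q$, and that $v$ \emph{violates} $q$ if $d_q(z,v)>\gamma r_q$. Write $\phi_q$ for the number that Lemma~\ref{lem:classes} assigns to the agent of~$q$. From each class that occurs, put an element $q_0$ with minimum $r_{q_0}/\phi_{q_0}$ into~$I$. If $v$ satisfies $q_0$, then every $q$ of this class has
\begin{equation}\label{eq:coarse}
d_q(z,v)\le\Gamma\phi_q\,\hat d(z,v)\le\Gamma\phi_q\,r_{q_0}/\phi_{q_0}\le\Gamma r_q .
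\end{equation}

Let $\delta=\eps/\Gamma$ and $L=\lceil m\delta^{-m}\rceil$. Let $\mathcal D$ be the distribution on $Q$ proportional to $\mu_qr_q$. Call a sequence $(q_1,\dots,q_L)$ \emph{bad} if some vertex satisfies all its members and violates a set of $\mathcal D$-measure greater than~$\delta$. It suffices to find a sequence that is not bad and add it to~$I$. By~\eqref{eq:coarse}, the required inequality then holds with the factor $\gamma+\delta\Gamma=\gamma+\eps$.

Consider any sequence $(q_1,\dots,q_{L+m})$. Call an $m$-element set $J\subseteq[L+m]$ \emph{separable} if some vertex violates $q_j$ for all $j\in J$ and satisfies $q_j$ for all $j\notin J$.

\emph{Claim:} Every separable set $J$ has an $(m-1)$-element subset that lies in no other separable set.

Suppose not. Then for each $i\in J$, some separable set contains $J\setminus\{i\}$ but not~$i$. Hence some vertex $v_i$ satisfies $q_i$ and violates $q_j$ for all $j\in J\setminus\{i\}$. Let $x_i$ be the incidence vector of a shortest $z$--$v_i$ path for the agent of~$q_i$. This path costs at most $r_{q_i}$ for that agent. For $j\in J\setminus\{i\}$, it costs the agent of $q_j$ at least $d_{q_j}(z,v_i)>\gamma r_{q_j}$. This is a solution of~\eqref{eq:conflict}, which proves the claim.

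By the claim, the fraction of $m$-element sets that are separable is at most $\binom{L+m}{m-1}/\binom{L+m}{m}=m/(L+1)<\delta^m$. Now draw $q_1,\dots,q_{L+m}$ independently from~$\mathcal D$. By symmetry, the last $m$ positions form a separable set with probability less than~$\delta^m$. If every sequence of length $L$ were bad, this probability would be at least $\delta^m$. So some sequence is not bad.
\end{proof}

\section{Approximating Time and Energy}

The algorithm has three steps. It replaces the agents by a small weighted sample. It then computes a short list of regions, from which it guesses one for each stop. Finally, it guesses the weights of the legs and searches for a route that obeys all guesses.

We treat $\gamma$, $m$, $h$, and $\eps$ as constants, where $1/\eps\ge4$ is an integer. A quantity is \emph{small} if it is at most $(k\log N)^{\Oh(1)}$. A number $U>0$ serves as a guess for a constant multiple of $\OPT$.

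\begin{lemma}\label{lem:sample}
Given $U$, a randomized algorithm computes in time polynomial in $k$ and $N$ a small multiset $S$ of agents with weights $\mu_a>0$ such that the following holds with probability at least $2/3$. Let
\[
\tilde f(B)=(1-\beta)\,\pi_B(1,k)+\sum_{a\in S}\mu_a c_a(B).
\]
Then $|f(B)-\tilde f(B)|\le\eps U$ for every route $B$ with $\min\{f(B),\tilde f(B)\}\le U/2$.
\end{lemma}

\begin{proof}
Let $\bar c_a(B)=\min\{c_a(B),U\}$ and $\bar c(B)=\sum_{a\in A}\bar c_a(B)$. We first bound the share of each agent in $\bar c(B)+U$.

Order the agents by nonincreasing~$\phi_a$. The \emph{levels} are the numbers $u=U2^{-t}$ with integer $0\le t\le\lceil\log_2|A|\rceil$. Fix a level $u$, and let $A_u=\{a\in A\mid\omega_a>u\}$. An agent of $A_u$ whose cost is at most $u$ must use the bus. For $a',a\in A_u$ in the same class with $a'$ before $a$, say that $a'$ \emph{represents} $a$ if
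\[
\phi_a\bigl(\hat d(s_a,s_{a'})+\hat d(t_a,t_{a'})\bigr)\le2u .
\]
For such a pair we have $\phi_a\hat d\le d_a$, $\phi_a\hat d\le d_{a'}$, and $d_a\le\Gamma\phi_a\hat d$. With the triangle inequality, this gives two facts for every route~$B$.
\begin{enumerate}
\item[(i)] If $a'$ and $a$ both have cost at most $u$ and use the same pair $(i,j)$, then $a'$ represents~$a$.
\item[(ii)] If $a'$ represents $a$ and $c_{a'}(B)\le u$, then $c_a(B)\le3\Gamma u$. Indeed, $a$ can walk to $s_{a'}$, imitate $a'$, and walk on from $t_{a'}$.
\end{enumerate}

Partition $A_u$ into \emph{layers} $1,2,\dots$ as follows. To build a layer, scan the remaining agents in order, and add each agent that is not represented by a member of this layer. Stop when the scan ends or the layer is \emph{full}, meaning that it has $mk^2$ members. Let $t_u(a)$ be the index of the layer that contains~$a$.

Suppose that $c_a(B)>3\Gamma u$. Then $a\in A_u$, and each of the first $t_u(a)$ layers contains an agent of cost greater than~$u$. For the last of them, this agent is~$a$. For a full layer, it exists by~(i), since there are fewer than $mk^2$ combinations of a class and a pair $(i,j)$. Any other earlier layer contains an agent that represents $a$, and (ii) applies. Hence $\bar c(B)\ge t_u(a)\cdot u$.

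Define
\[
\sigma_a=6\Gamma\Bigl(\frac1{|A|}+\sum_{u\,:\,a\in A_u}\frac1{t_u(a)}\Bigr),
\qquad
\Sigma=\sum_{a\in A}\sigma_a=\Oh(k^2\log^2N).
\]
We claim that $\bar c_a(B)\le\sigma_a(\bar c(B)+U)$ for all $a$ and~$B$. If no level $u$ has $\bar c_a(B)>3\Gamma u$, then $\bar c_a(B)\le3\Gamma U/|A|$. Otherwise, the largest such level is less than $U$, so $\bar c_a(B)\le6\Gamma u\le6\Gamma\,\bar c(B)/t_u(a)$.

Let $S$ consist of $s$ independent draws, where $a$ is drawn with probability $\sigma_a/\Sigma$ and receives the weight $\mu_a=\Sigma/(s\sigma_a)$. For a fixed route, Hoeffding's inequality shows that
\begin{equation}\label{eq:hoeff}
\Bigl|\sum_{a\in S}\mu_a\bar c_a(B)-\bar c(B)\Bigr|\le\frac\eps2\bigl(\bar c(B)+U\bigr)
\end{equation}
fails with probability at most $2\exp(-\eps^2s/(2\Sigma^2))$. For a suitable $s=\Oh(k^5\log^5N)$, it therefore holds for all $|V|^k$ routes with probability at least $2/3$.

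Assume this event. If $f(B)\le U/2$, then $\bar c(B)<U$. If $\tilde f(B)\le U/2$, then $\bar c(B)<U$ follows from~\eqref{eq:hoeff} and $\eps\le1/4$. In both cases no cost is truncated, and~\eqref{eq:hoeff} gives $|f(B)-\tilde f(B)|\le\eps U$.
\end{proof}

For minor-free graphs, we need hubs that work for all agents of a class simultaneously. These agents may follow different paths, so the hubs must be close to all short paths and not only to shortest ones.

\begin{lemma}\label{lem:hubs}
Given a $K_h$-minor-free graph with edge weights $\hat w$ and numbers $\Delta'>\Delta>0$, one can compute in polynomial time a set $\hub(v)\subseteq V$ for each vertex $v$ such that the following holds. The size of each set is bounded by a function of $h$ and $\Delta'/\Delta$. Every $v$--$v'$ path of weight at most $\Delta'$ has a vertex within distance $\Delta$ of a vertex in $\hub(v)\cap\hub(v')$.
\end{lemma}

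\begin{proof}
Contract all edges of weight~$0$. Given a linearly ordered partition of the vertices, a part $P'$ is \emph{weakly reachable} from a part $P$ if some path of weight at most $\Delta'$ leads from $P$ to $P'$ and meets no part smaller than~$P'$. Bourneuf and Pilipczuk~\cite[Theorem~1.7]{BP25} compute in polynomial time an ordered partition into parts of diameter at most $\Delta$ such that the number of parts weakly reachable from any part is bounded by a function of $h$ and $\Delta'/\Delta$. Fix one vertex in each part. Let $\hub(v)$ consist of the fixed vertices of the parts that are weakly reachable from the part of~$v$. The smallest part met by a path of weight at most $\Delta'$ is weakly reachable from the parts of both ends.
\end{proof}

Fix the sample $S$, and put $\delta_a=\eps U/(|S|\mu_a)$ for $a\in S$. A \emph{request} $q$ consists of an agent $a\in S$, a terminal $z_q\in\{s_a,t_a\}$, and a radius $r_q\in\{\delta_a,2\delta_a,\dots,U/\mu_a\}$. We write $d_q$, $\mu_q$, and $\phi_q$ for the data of its agent. The \emph{ball} of $q$ is $\{v\mid d_q(z_q,v)\le r_q\}$. There are at most $2|S|^2/\eps$ requests, which is a small number. If $G$ is a tree, let $Y$ be the smallest subtree that contains all terminals of agents in~$S$. Otherwise, let $Y=G$. Put
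\[
\rho=\begin{cases}
1&\text{for trees,}\\
(1+3\eps)(\gamma+\eps)&\text{for $K_h$-minor-free graphs,}\\
1+2(\gamma+\eps)&\text{for general graphs.}
\end{cases}
\]

\begin{lemma}\label{lem:regions}
In time $(k\log N)^{\Oh(1)}N^{\Oh(1)}$, one can compute a small family $\mathcal X$ of vertex sets, called \emph{regions}, with the following property. For each vertex $v^*$ of $Y$ and each multiset $Q$ of requests whose balls contain $v^*$, there is a region $X\ni v^*$ such that
\[
\sum_{q\in Q}\mu_q\,d_q(z_q,v)\le\rho\sum_{q\in Q}\mu_qr_q\qquad\text{for all }v\in X.
\]
\end{lemma}

\begin{proof}
\emph{Case 1: Trees.} Each ball meets $Y$ in a subtree. At most $2|S|$ edges of $Y$ leave this subtree, because $Y$ has at most $2|S|$ leaves. Delete these edges from $Y$ for all balls, and take the resulting components as regions. The region of $v^*$ lies in every ball that contains~$v^*$.

\smallskip
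\emph{Case 2: General graphs.} The regions are the intersections of at most $M$ balls, where the empty intersection is~$V$. Apply Lemma~\ref{lem:witness} to $Q$ with $z=v^*$ and radii $2r_q$. Let $X$ be the intersection of the balls of the requests in~$I$. For $v\in X$ and $q\in I$, both $v$ and $v^*$ lie in the ball of $q$, so $d_q(v^*,v)\le2r_q$. Hence
\[
\sum_{q\in Q}\mu_qd_q(z_q,v)\le\sum_{q\in Q}\mu_q\bigl(r_q+d_q(v^*,v)\bigr)\le\bigl(1+2(\gamma+\eps)\bigr)\sum_{q\in Q}\mu_qr_q .
\]

\smallskip
\emph{Case 3: Minor-free graphs.} Put $\hat r_q=r_q/\phi_q$. For each request $q_0$, apply Lemma~\ref{lem:hubs} to the base function of its class with
\[
\Delta=\eps\,\hat r_{q_0}/\Gamma\qquad\text{and}\qquad\Delta'=2\Gamma\,\hat r_{q_0}/\eps .
\]
Since $\Delta'/\Delta$ is a constant, all hub sets have size at most some constant~$Z$. For each request $q$ of the same class and each $y\in\hub(z_q)$, define the \emph{hub ball}
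\[
\{v\mid d_q(y,v)\le r_{q,y}\},\qquad\text{where }r_{q,y}=(1+3\eps)r_q-d_q(z_q,y).
\]
The number of hub balls over all choices of $q_0$ is small. The regions are the intersections of at most $m(1+ZM)$ balls and hub balls.

Given $v^*$ and $Q$, we treat each class that occurs in $Q$ separately. For each, we select at most $1+ZM$ sets containing $v^*$, and $X$ is the intersection of all selected sets. Let $q_0\in Q$ have minimum $\hat r_{q_0}$ in the class, and use $\Delta$, $\Delta'$, and the hub sets of~$q_0$. Select the ball of~$q_0$. Then every $v\in X$ has $\hat d(v^*,v)\le2\hat r_{q_0}$. A request $q\in Q$ of this class with $\hat r_q>\Delta'$ therefore has
\[
d_q(z_q,v)\le r_q+2\Gamma\phi_q\hat r_{q_0}\le(1+\eps)r_q\le\rho r_q .
\]

Now let $q\in Q$ be a request of this class with $\hat r_q\le\Delta'$. A shortest $z_q$--$v^*$ path for its agent has base weight at most $\Delta'$. So this path passes within base distance $\Delta$ of some $y_q\in\hub(z_q)\cap\hub(v^*)$, and
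\[
d_q(z_q,y_q)+d_q(y_q,v^*)\le r_q+2\Gamma\phi_q\Delta\le(1+2\eps)r_q .
\]
Thus the hub ball of $q$ and $y_q$ has positive radius and contains~$v^*$. For each $y\in\hub(v^*)$, let $Q_y$ consist of these requests with $y_q=y$. Apply Lemma~\ref{lem:witness} to $Q_y$ with $z=y$ and radii $r_{q,y}$, and select the at most $M$ hub balls that it specifies. For $v\in X$ we obtain
\[
\sum_{q\in Q_y}\mu_qd_q(z_q,v)\le\sum_{q\in Q_y}\mu_q\bigl(d_q(z_q,y)+(\gamma+\eps)r_{q,y}\bigr)\le\rho\sum_{q\in Q_y}\mu_qr_q .
\]
Summing over all hubs and classes completes the proof.
\end{proof}

Every vertex of a correctly guessed region is good enough for the walking costs. This leaves us free to choose the stops within their regions so that the bus costs are essentially preserved.

\begin{theorem}\label{thm:alg}
Fix a rational $\gamma>1$, integers $m\ge2$ and $h$, and $\eps'>0$. On $(\gamma,m)$-tame instances, each of the four objectives has a randomized algorithm with running time $k^{\Oh(k)}N^{\Oh(1)}$ and ratio $1+\eps'$ on trees, $\gamma+\eps'$ on $K_h$-minor-free graphs, and $1+2\gamma+\eps'$ on general graphs.
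\end{theorem}

\begin{proof}
Choose $\eps$ such that $16\rho\eps\le1$ and $(1+40\rho\eps)\rho$ is at most the desired ratio. Let $w_{\min}$ be the smallest positive weight in the input. Call $U$ \emph{correct} if $4\rho\,\OPT\le U\le8\rho\,\OPT$, or if $\OPT=0$ and $U\le w_{\min}$. Every positive objective value is at least $w_{\min}$, so trying polynomially many powers of two includes a correct~$U$.

For each $U$, compute the sample of Lemma~\ref{lem:sample} and the regions of Lemma~\ref{lem:regions}. Let $\mathcal L$ consist of $\infty$, the multiples of $\eps U/k$ in $[0,U]$, and, for each $a\in S$, the multiples of $\delta_a/k$ in $[0,U/\mu_a]$. This set is small. For all choices of $X_1,\dots,X_k\in\mathcal X$ and $L_1,\dots,L_{k-1}\in\mathcal L$, search for a route $B$ with
\begin{equation}\label{eq:guess}
B[i]\in X_i\quad(i\in[k]),\qquad d_b(B[i],B[i+1])\le L_i\quad(i\in[k-1]).
\end{equation}
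This is a reachability problem in a digraph with $k$ layers. Return the route with the least value of $f$ among those found, or any route if none is found. The running time is $(k\log N)^{\Oh(k)}N^{\Oh(1)}$. This is $k^{\Oh(k)}N^{\Oh(1)}$, because $(\log N)^x\le x^{2x}+\Oh(N)$ for $x\ge1$.

For correctness, let $U$ be correct and assume the event of Lemma~\ref{lem:sample}. Let $B^*$ minimize~$\tilde f$. Then $\tilde f(B^*)\le\OPT+\eps U\le U$. We may assume that all stops of $B^*$ lie in~$Y$. Indeed, in a tree, the projection onto $Y$ fixes the sampled terminals and increases no distance under any weight function.

Consider an agent $a\in S$ that takes the bus in $B^*$, and fix a pair $(i,j)$ that it uses. Both of its walking distances are at most $U/\mu_a$. Round each up to a positive multiple of~$\delta_a$. This gives a request at $s_a$, which we put into a multiset $Q_i$, and a request at $t_a$, which we put into~$Q_j$. In total, the rounding adds at most $2\eps U$ to the weighted walking costs. Let $X_i$ be the region that Lemma~\ref{lem:regions} provides for $B^*[i]$ and~$Q_i$. Let $L_i$ be the least element of $\mathcal L$ that is at least the weight of the $i$th leg of~$B^*$.

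The route $B^*$ fulfills~\eqref{eq:guess} for this choice, so the algorithm finds some route $B$ that does. Let every sampled agent behave in $B$ as in $B^*$, that is, walk directly or use the same pair of positions. The weighted walking costs of the agents who take the bus are at most $\rho$ times their rounded costs in~$B^*$.

It remains to bound the bus costs. For energy, each leg of $B^*$ has weight at most $U$, so the weight of the route grows by at most $\eps U$. For time, each leg of $B^*$ ridden by $a$ has weight at most $U/\mu_a$. So the ride of $a$ grows by at most $\delta_a$, and the weighted total again grows by at most $\eps U$. Altogether,
\[
\tilde f(B)\le\rho\bigl(\tilde f(B^*)+3\eps U\bigr)\le\rho\,\OPT+4\rho\eps U\le U/2 .
\]
Lemma~\ref{lem:sample} now gives $f(B)\le\rho\,\OPT+5\rho\eps U$. If $\OPT>0$, this is at most $(1+40\rho\eps)\rho\,\OPT$. If $\OPT=0$, it is less than $w_{\min}$, and so $f(B)=0$.
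\end{proof}

For a model with $\kappa<\infty$, choose a rational $\gamma>\kappa$ sufficiently close to~$\kappa$. All instances that follow the model are $(\gamma,m)$-tame for some fixed~$m$. Hence Theorem~\ref{thm:alg} proves Theorem~\ref{thm:main}(a).

\section{Conclusion}

For explicit agent models and under randomized Gap-ETH, the heterogeneity determines the parameterized approximation threshold of bus routing on planar and on general networks. The choice between time and energy and the option of walking directly both matter for exact algorithms~\cite{DKRSS26}, but neither affects this threshold.

Some cases remain. On trees, we have an approximation scheme whenever $\kappa$ is finite, but we have not classified the models with $\kappa=\infty$. Our lower bounds use roads that the bus cannot afford, so they do not apply when the bus weights are tied to the walking weights, as in the unweighted case. That setting is close to $k$-median with centers allowed at the clients, where better ratios are known than with specified candidate facilities~\cite{AL24}. Finally, our only use of randomness is the sample in Lemma~\ref{lem:sample}. It would be interesting to replace it by a deterministic construction, and to reduce the large dependence of the running time on the model and on~$\eps$.

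\end{document}
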